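# Doubly Logarithmic Bounds on Newton Steps for Monotone Complementarity Problems under the Scaled Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strictly feasible monotone nonlinear complementarity problems satisfying the scaled Lipschitz condition with constant $\kappa$. From a given strictly feasible point, the gap can be brought below $\epsilon$ in $\tilde O(\kappa^2n^4\log L+n^3\log^2L)$ Newton steps, where $L$ is of the order of $\log(1/\epsilon)$ plus the logarithm of the data at that point. No regularity of the solution is needed. The steps are directed by a combinatorial search, whose running time is shown to be polynomial in $\log L$ only for fixed $n$. We also give a hybrid method, with polynomial work per step, that converges R-quadratically without any invertibility assumption. It requires the operator to be continuously differentiable up to the boundary, and either a locally Lipschitz Jacobian or a strictly complementary solution.

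**Key words:** Complementarity problem, interior-point method, scaled Lipschitz condition, iteration complexity.

## 1 Introduction

Potra and Ye [14] proved two kinds of complexity results for monotone nonlinear complementarity problems (NCP) satisfying a nonsymmetric form of Zhu's scaled Lipschitz condition [20]. This paper improves on both.

The first kind is global. From a well centered point, and for a fixed scaled Lipschitz constant, their potential reduction algorithm reduces the gap to $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ Newton steps [14, Corollary 3.4]. Later bounds for nonlinear problems (Jansen et al. [9], Andersen and Ye [1]) also grow at least like $\log(1/\epsilon)$. So does the recent bound of Ma, Végh and Vladu [12] for sufficient linear problems. For linear programming the dependence on $\epsilon$ can be removed (Vavasis and Ye [17]; see [21] for the strongly polynomial algorithms of 2026). For the nonlinear class we know of no earlier bound that is uniformly $o(\log(1/\epsilon))$.

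The second kind is local. After an initial phase whose length depends on the solution, the hybrid method of [14, Theorem 6.3] needs only $\log_2\log_2(1/\epsilon)$ more steps. That theorem assumes strict complementarity, invertibility of a reduced Jacobian, and two further conditions on this Jacobian. Nondegeneracy or regularity conditions also appear in Wright and Ralph [18], Sun and Zhao [16] and Lešaja [11]. Strict complementarity has been dropped for linear problems (see Sturm [15]), and for nonlinear problems that have a local error bound (Dan, Yamashita and Fukushima [5]). The scaled Lipschitz condition does not imply such a bound, as $F(x)=x^2$ shows.

Our main result, Theorem 5.3, uses only the hypotheses of the global result of [14]. It bounds the number of Newton steps by a polynomial in $n$, the scaled Lipschitz constant and $\log\log(1/\epsilon)$. Nothing about the solution enters the bound, and the data at the starting point enter under a double logarithm.

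Two limitations should be kept in mind. The power of $n$ is higher than in [14], so the gain appears at high accuracy. Also, the points from which the Newton steps start are selected by a computation that does not evaluate $F$, but which we can do in polynomial time only for fixed $n$.

Our second result, Theorem 6.3, involves no such computation. For operators that are continuously differentiable up to the boundary, as in [14], it obtains quadratic convergence without the three conditions on the reduced Jacobian. When $F'$ is locally Lipschitz, strict complementarity is not needed either. Unlike [14], we give no explicit bound on the length of the initial phase.

Several ideas are borrowed. Discarding a fixed fraction of a nonconvex set of candidates at a balanced point is the method of Chen, Li and Yannakakis [3] for contraction maps; see also [8]. Our balanced point is the tropical median of Comăneci and Joswig [4]. The trajectory of Section 3 is of the type studied by Kojima, Mizuno and Noma [10], and our step rule resembles that of Monteiro and Svaiter [13]. Crossing the straight parts of a trajectory in a few long steps goes back to [17]. Section 6 uses the Levenberg–Marquardt analysis of Yamashita and Fukushima [19]. What we add is the reduction of the NCP to the search (Theorem 3.3), the bound on its cost (Theorem 4.1), and the flatness property in Lemma 6.1.

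Section 2 collects consequences of the scaled Lipschitz condition. Sections 3 and 4 describe and analyze a continuation algorithm, and Section 5 combines it with the search. Section 6 treats local convergence. For a vector $x$ we write $X=\operatorname{diag}(x)$, and $e$ is the vector of ones. Scalar functions act on vectors componentwise. Norms are Euclidean unless marked otherwise, and $\sigma_j(A)$ is the $j$th largest singular value of $A$. The symbol $\tilde O$ hides only powers of $\log(2n\kappa)$. Arithmetic is exact, and an elementary function counts as one operation.

## 2 Consequences of the scaled Lipschitz condition

The problem is to find $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. We assume throughout that $F$ is monotone and continuously differentiable on $\{x>0\}$, and that a point
$$x^0\in\Omega^\circ:=\{x>0:\ F(x)>0\}$$
is given. We also assume that, for a known $\kappa\ge2$,
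$$\|X(F(x+Xh)-F(x)-F'(x)Xh)\|\le\kappa\,h^TXF'(x)Xh\qquad(x>0,\ \|h\|\le\tfrac12).\tag{2.1}$$
Condition (3.1) of [14] implies (2.1) with $\kappa=\max\{2,\psi(1/2)\}$.

Let $s^0=F(x^0)$ and $0<\epsilon\le(x^0)^Ts^0$, and define
$$\mu=\frac{\epsilon}{2n},\qquad \Delta=(x^0)^Ts^0+\|X^0F'(x^0)X^0\|,\qquad L=\left\lceil\log\frac{4n\Delta}{\min\{\epsilon,\min_ix_i^0s_i^0\}}\right\rceil.\tag{2.2}$$
Note that $L\ge\max\{2,\log4n\}$. We shall work with
$$G(y)=F(y)-\mu Y^{-1}e,\qquad g(y)=YG(y),\qquad M(y)=YG'(y)Y.$$
The operator $G$ is monotone, so the quadratic form $v^TM(y)v$ is positive semidefinite. The scaled remainder of $-\mu Y^{-1}e$ has components $-\mu h_i^2/(1+h_i)$, and hence norm at most $2\mu\|h\|^2$ when $\|h\|\le1/2$. Therefore
$$\|YG(y+Yh)-g(y)-M(y)h\|\le\kappa\,h^TM(y)h\qquad(y>0,\ \|h\|\le\tfrac12).\tag{2.3}$$

The first lemma is the standard existence result for the central path, with the bounds that we need.

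**Lemma 2.1** *The operator $G$ has a zero $x^\mu>0$, and $\|\log x^\mu-\log x^0\|_\infty\le L$.*

*Proof.* For $t\in[0,1]$ let $w(t)=(1-t)X^0s^0+t\mu e$. If $x>0$ and $XF(x)=w(t)$, monotonicity gives
$$(s^0)^Tx+(x^0)^TF(x)\le(x^0)^Ts^0+x^TF(x)\le2\Delta.\tag{2.4}$$
Hence $x_i/x_i^0\le2\Delta/(x_i^0s_i^0)$ and $x_i^0/x_i\le2\Delta/w_i(t)$. By compactness, the set of $t$ for which the equation is solvable is closed. It is open because the Jacobian $XF'(x)+\operatorname{diag}F(x)$ is nonsingular, and it contains $0$. Thus it contains $1$, and the two bounds give the estimate. □

Next we estimate how the Jacobian changes.

**Lemma 2.2** *Let $y>0$, $\|h\|\le1/4$ and $y^+=y+Yh$. Write $M=M(y)$ and $M_+=YG'(y^+)Y$. If $\|v\|\le1/(8\kappa)$, then*
$$\|(M_+-M)v\|\le4\kappa(h^TMh+v^TMv).$$
*The same statement holds with $F$ in place of $G$.*

*Proof.* Put $E(w)=YG(y+Yw)$. Then
$$\begin{aligned}(M_+-M)v={}&[E(h+v)-E(0)-M(h+v)]-[E(h)-E(0)-Mh]\\&-[E(h+v)-E(h)-M_+v].\end{aligned}$$
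Apply (2.3) at $y$ to the first two brackets. Apply it at $y^+$ to the third, using $\|Y(Y^+)^{-1}\|\le4/3$. With $\delta=\|(M_+-M)v\|$ we obtain
$$\delta\le\kappa\left[(2h^TMh+2v^TMv)+h^TMh+\tfrac43(v^TMv+\|v\|\delta)\right].$$
The claim follows because $\frac43\kappa\|v\|\le\frac16$. Only monotonicity and (2.3) were used, so the proof applies to $F$ too. □

**Lemma 2.3** *In the notation of Lemma 2.2, if $0<r\le1/(8\kappa)$ and $\|h\|\le r$, then*
$$\sigma_j(M(y^+))\ge(1-5\kappa r)\sigma_j(M)-4\kappa\,h^TMh/r,\qquad j=1,\dots,n.\tag{2.5}$$
*Moreover, $\Theta(y):=\|g(y)\|+\|M(y)\|$ satisfies*
$$\Theta(y)\le\mu\exp(L)\,4^{\,1+16\kappa\|\log y-\log x^0\|}\qquad(y>0).\tag{2.6}$$

*Proof.* For $\|v\|=r$ we have $v^TMv\le r\|Mv\|$. Lemma 2.2 and homogeneity give, for all $v$,
$$\|(M_+-M)v\|\le4\kappa r\|Mv\|+(4\kappa\,h^TMh/r)\|v\|.\tag{2.7}$$
By the max-min formula, $\sigma_j(M_+)\ge(1-4\kappa r)\sigma_j(M)-4\kappa h^TMh/r$. Since $M(y^+)=(I+H)M_+(I+H)$ and $(1-r)^2\ge1-\kappa r$, we get (2.5).

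Now take $r=1/(8\kappa)$. Then (2.7) gives $\|M_+\|\le2\|M\|$, so $\|M(y^+)\|\le3\|M\|$. By (2.3), $\|g(y^+)\|\le2\|g(y)\|+\|M\|$. Hence $\Theta(y^+)\le4\Theta(y)$.

This applies whenever $\|\log y^+-\log y\|\le1/(16\kappa)$. Divide the segment from $\log x^0$ to $\log y$ into pieces of at most this length. Then (2.6) follows from $\Theta(x^0)\le2\Delta\le\mu\exp(L)$. □

## 3 A continuation algorithm started at a trial point

Let $c>0$ be a trial point, which need not be feasible. For increasing $\tau$ we follow the zeros of
$$R(y,\tau):=\tau g(y)+p(y),\qquad p(y):=C^{-1}y-e.$$
The *Newton step* at $(y,\tau)$ replaces $y$ by $y^+=y+Yh$, where
$$(I+\tau M(y))h=-R(y,\tau).\tag{3.1}$$
For fixed $y$ we use the norm $|v|_\tau=(\|v\|^2+\tau v^TM(y)v)^{1/2}$, and we call $\lambda(y,\tau)=|h|_\tau$ the *decrement*. The Cauchy–Schwarz inequality gives
$$|v|_\tau\le\|(I+\tau M(y))v\|.\tag{3.2}$$
In particular $\lambda(y,\tau)\le\|R(y,\tau)\|$.

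**Lemma 3.1** *Write $\lambda=\lambda(y,\tau)$. If $\lambda\le1/2$, then $y^+>0$ and $\|R(y^+,\tau)\|\le2\kappa\lambda^2$. For every $T\ge1$,*
$$\lambda(y,T\tau)\le\sqrt T\lambda+(T-1)(\lambda+\|p(y)\|).\tag{3.3}$$

*Proof.* Let $\zeta=YG(y^+)-g(y)-M(y)h$. By (3.1),
$$R(y^+,\tau)=(I+H)(e-h+\tau\zeta)-e=-Hh+\tau(I+H)\zeta,$$
and (2.3) gives the first claim. Let $h_T$ solve (3.1) at $(y,T\tau)$. Since $R(y,T\tau)=TR(y,\tau)-(T-1)p(y)$, we have
$$(I+T\tau M(y))(h_T-h)=(T-1)(h+p(y)).$$
Now (3.3) follows from (3.2) and $|h|_{T\tau}\le\sqrt T\lambda$. □

The algorithm and its analysis use the constants
$$\beta=\frac1{20\kappa},\qquad\theta=\frac\beta{80},\qquad\alpha=\frac{\theta^2}{8n},\qquad\Gamma=80\Big(\frac{8n}\beta\Big)^2,$$
$$\gamma=\frac1{2\log(16\Gamma)},\qquad\eta=\sqrt{\alpha\gamma/6},\qquad\bar\tau=\frac{14n}\mu.$$
Observe that $\eta\le\beta/48$.

**Algorithm 3.2**

**Initialization.**

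*A1* Set $y=c$ and $\tau=\min\{\bar\tau,\eta/\|g(c)\|\}$, with $\tau=\bar\tau$ if $g(c)=0$.

**Iteration.** Repeat:

*A2* Let $u=C^{-1}y$. If $e^Tu\ge5n$, return the index $0$. Otherwise, if $u_j\le1/(15n)$ for some $j$, return such an index $j$. Otherwise, if $\tau=\bar\tau$, return the point $y$.

*A3* If $\lambda(y,\bar\tau)\le\beta$, set $\tau^+=\bar\tau$. Otherwise use bisection on $\log\tau^+$ to find $\tau^+\in(\tau,\bar\tau)$ with $\beta/2\le\lambda(y,\tau^+)\le\beta$.

*A4* Set $\tau=\tau^+$, and take Newton steps until $\|R(y,\tau)\|\le\eta$.

**Theorem 3.3** *Each iteration of Algorithm 3.2 is well defined. If the algorithm returns a point $y$, then $y\in\Omega^\circ$ and $y^TF(y)<\epsilon$. If it returns an index $j$, then*
$$\xi_j\le\tfrac13\max_{0\le i\le n}\xi_i,\qquad\text{where }\xi_0=1,\quad\xi_i=x_i^\mu/c_i\ \ (i\ge1).\tag{3.4}$$

*Proof.* We have $\|R(y,\tau)\|\le\eta$ whenever A2 is entered. If no index is returned there, then $\|p(y)\|\le6n$.

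The bisection in A3 maintains an interval with $\lambda<\beta/2$ at the left end and $\lambda>\beta$ at the right end. By (3.3), the ratio of the two ends exceeds $1+\beta/(16n)$. Hence the bisection stops.

By Lemma 3.1, the decrements in A4 satisfy $\lambda_0\le\beta$ and $\lambda_{i+1}\le2\kappa\lambda_i^2\le\lambda_i/10$. Thus A4 stops after $O(\log\log(1/\eta))$ steps, and
$$\sum_i\lambda_i\le10\beta/9.\tag{3.5}$$

If a point is returned, then
$$\|YF(y)-\mu e\|=\|R(y,\bar\tau)-p(y)\|/\bar\tau\le\mu/2.$$
Hence $F(y)>0$ and $y^TF(y)\le3n\mu/2<\epsilon$.

Finally, write $R=R(y,\tau)$ in A2. Monotonicity gives
$$0\le\tau(y-x^\mu)^TG(y)=\sum_{i=1}^n(1-\xi_i/u_i)(1+R_i-u_i).$$
Since $|R_i|\le1/2$, with $m=\max_{0\le i\le n}\xi_i\ge1$ this yields
$$e^Tu+\tfrac12\sum_{i=1}^n\xi_i/u_i\le\tfrac32n+nm.$$
If $e^Tu\ge5n$, then $m\ge3=3\xi_0$. If $u_j\le1/(15n)$, then $\xi_j\le5nmu_j\le m/3$. □

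## 4 Complexity results for the continuation algorithm

The parameter $\tau$ may have to grow by a factor exponential in $L$. We show that the number of iterations is nevertheless logarithmic in $L$. Each iteration either increases a barrier function that is bounded before termination, or multiplies the logarithm of some singular value of $\tau M(y)$ by a fixed factor.

**Theorem 4.1** *If $\|\log c-\log x^0\|_\infty\le L$, then Algorithm 3.2 stops after $\tilde O(\kappa^2n^2+n\log L)$ Newton steps. Each execution of A3 solves $O(\log(n\kappa L))$ linear systems and needs no new value of $F$ or $F'$.*

*Proof.* Consider the potential function
$$\Psi(y,\tau)=b(y)+\alpha\sum_{j=1}^n\varphi(\sigma_j(\tau M(y))),$$
where $u=C^{-1}y$ and
$$b(y)=\sum_i(u_i-1-\log u_i),\qquad\varphi(\sigma)=\log\log\max\{\sigma,4\}.$$
We claim that every iteration with $\tau^+<\bar\tau$ increases $\Psi$ by at least $\alpha\gamma/2$.

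Suppose such an iteration leads from $(y,\tau)$ to $(\hat y,T\tau)$, where $\hat y=y+Yd$ and $T>1$. Write
$$A=\tau M(y),\qquad p=p(y),\qquad R_0=R(y,\tau),\qquad R_1=R(\hat y,T\tau).$$
Let $|\cdot|$ denote the norm $|\cdot|_{T\tau}$ at $y$. The first Newton direction $h$ in A4 satisfies $|h|\ge\beta/2$. By (3.5),
$$\|d\|\le\prod_i(1+\lambda_i)-1\le2\beta,$$
so $\kappa\|d\|\le1/10$ and $\|(I+D)^{-1}\|\le2$.

The definition of $R$ gives
$$T\tau Y(G(\hat y)-G(y))=(I+D)^{-1}(R_1-d)-R(y,T\tau).$$
By (2.3) there is a vector $\zeta$ with $\|\zeta\|\le\kappa Td^TAd$ such that
$$TAd+\zeta+(I+D)^{-1}(d-R_1)=(I+TA)h=(T-1)p-TR_0.\tag{4.1}$$

We first show that $d$ is not too short. From (4.1),
$$(I+TA)(d-h)=(I+D)^{-1}(Dd+R_1)-\zeta.$$
Thus $|d-h|\le\kappa|d|^2+2\eta$ by (3.2). If $|d|<\beta/4$, this would give $|h|<\beta/4+\beta/320+\beta/24<\beta/2$. Hence
$$|d|\ge\beta/4.\tag{4.2}$$

Next, multiply (4.1) by $d^T$ and use $\kappa\|d\|\le1/10$ to obtain
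$$(T-1)(p-R_0)^Td\ge\tfrac12|d|^2-3\eta|d|\ge\tfrac14|d|^2\ge\beta^2/64.$$
Since $t-\log(1+t)\ge t^2/3$ for $|t|\le1/2$, it follows that
$$b(\hat y)-b(y)\ge p^Td+\tfrac13\|d\|^2\ge\frac{\beta^2}{64T}-\eta\|d\|+\tfrac13\|d\|^2\ge\frac{\beta^2}{64T}+\tfrac14\|d\|^2-3\eta^2.\tag{4.3}$$

Put $\sigma_j=\sigma_j(A)$ and $\hat\sigma_j=\sigma_j(T\tau M(\hat y))$. Apply (2.5) with $r=\lambda_i$ to the $i$th step of A4. It shows that this step changes a singular value $\sigma$ of $T\tau M$ to at least $(1-5\kappa\lambda_i)\sigma-4\kappa\lambda_i$. By (3.5),
$$\hat\sigma_j\ge T\sigma_j/2-1.\tag{4.4}$$

*Case 1: $T\le16$ or $\|d\|\ge\theta$.* By (4.3), $b$ increases by at least $\theta^2/4-3\eta^2$. By (4.4), $\max\{\sigma_j,4\}\le\max\{\hat\sigma_j,4\}^2$, so each $\varphi(\sigma_j)$ decreases by less than $1$. Therefore $\Psi$ increases by at least
$$\theta^2/4-n\alpha-3\eta^2=n\alpha-\alpha\gamma/2\ge\alpha\gamma/2.$$

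*Case 2: $T>16$ and $\|d\|<\theta$.* By (4.2), $Td^TAd\ge\beta^2/20$. Also $\|\zeta\|\le T\|Ad\|/10$ and $\|p\|\le6n$, so (4.1) gives $\|Ad\|\le8n$.

Write $d=d'+d''$, where $d'$ is the orthogonal projection of $d$ onto the span of the right singular vectors of $A$ with $T\sigma_j\ge64$. Then $T(d'')^TAd''\le64\theta^2$, and
$$\beta^2/20\le Td^TAd\le2T(d')^TAd'+\beta^2/50.$$
In particular $d'\ne0$. Let $\sigma_k$ be the least singular value with $T\sigma_k\ge64$. The vectors $Ad'$ and $Ad''$ are orthogonal, so
$$\frac{\beta^2}{80T}\le(d')^TAd'\le\frac{\|Ad'\|^2}{\sigma_k}\le\frac{(8n)^2}{\sigma_k}.$$
Thus $\sigma_k\le\Gamma T$.

By (4.4), $\hat\sigma_j\ge T\sigma_j/4$ whenever $T\sigma_j\ge64$. This includes all $\sigma_j\ge4$, so no $\varphi(\sigma_j)$ decreases. If $\sigma_k<4$, then $\hat\sigma_k\ge16$, and $\varphi(\sigma_k)$ increases by at least $\log2\ge\gamma$. If $\sigma_k\ge4$, then
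$$\frac{\log\hat\sigma_k}{\log\sigma_k}\ge1+\frac{\log(T/4)}{\log(\Gamma T)}\ge1+\frac{\log4}{\log(16\Gamma)}\ge1+2\gamma,$$
and the increase is again at least $\gamma$. Together with (4.3), this shows that $\Psi$ increases by at least $\alpha\gamma-3\eta^2=\alpha\gamma/2$. The claim is proved.

Clearly $\Psi\ge0$. At any point where A2 returns no index, we have
$$b(y)\le5n+n\log(15n),\qquad\|\log y-\log x^0\|_\infty\le L+\log(15n)\le3L.$$
By (2.6), at such a point
$$\log(\bar\tau\,\Theta(y))\le O(\kappa\sqrt nL).\tag{4.5}$$
Hence $\Psi=O(n\log(2n)+\alpha n\log(n\kappa L))$ there. The number of iterations is therefore
$$O\big(\gamma^{-1}(\kappa^2n^2\log(2n)+n\log(n\kappa L))\big).$$
Both $\gamma^{-1}$ and the number of Newton steps per iteration are $\tilde O(1)$.

Finally, (4.5) at $y=c$ shows that $\log(\bar\tau/\tau)=O(\kappa\sqrt nL)$ throughout. The ends of a bisection interval have ratio above $1+\beta/(16n)$, so each bisection takes $O(\log(n\kappa L))$ trials. □

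## 5 The complexity of the complete method

It remains to choose the trial points. Let $\mathcal K\subset\{-L,\dots,L\}^n$ be nonempty, and give each $a\in\mathcal K$ an extra coordinate $a_0=0$. For $z=(z_0,\dots,z_n)$ define
$$\mathcal K_j(z)=\{a\in\mathcal K:\ a_j-z_j=\max_{0\le i\le n}(a_i-z_i)\},$$
$$f(z)=\frac1{|\mathcal K|}\sum_{a\in\mathcal K}\max_{0\le i\le n}(a_i-z_i)+\frac1{n+1}\sum_{i=0}^nz_i.$$
The following is an integer version of the even splitting property of tropical medians [4].

**Lemma 5.1** *The function $f$ has a minimizer over $\mathbb Z^{n+1}$ with $z_0=0$. Every such minimizer satisfies $\|z\|_\infty\le L$ and*
$$|\mathcal K_j(z)|\ge|\mathcal K|/(n+1),\qquad j=0,\dots,n.$$

*Proof.* Adding a constant to all coordinates does not change $f$, and $f(z)\ge-L+(\max_iz_i-\min_iz_i)/(n+1)$. So a minimizer with $z_0=0$ exists.

Decreasing $z_j$ by one changes $f$ by $|\mathcal K_j(z)|/|\mathcal K|-1/(n+1)$, which must be nonnegative. In particular all the sets $\mathcal K_j(z)$ are nonempty. A point of $\mathcal K_j(z)$ shows that $z_j\le L$, and a point of $\mathcal K_0(z)$ shows that $z_j\ge-L$. □

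**Algorithm 5.2**

**Initialization.**

*B1* Compute $\mu$ and $L$ from (2.2), and set $\mathcal K=\{-L,\dots,L\}^n$.

**Iteration.** Repeat:

*B2* Find a minimizer $z$ as in Lemma 5.1, and set $c_i=x_i^0\exp(z_i)$ for $i=1,\dots,n$.

*B3* Run Algorithm 3.2 from $c$. If it returns a point, output this point and stop. If it returns an index $j$, replace $\mathcal K$ by $\mathcal K\setminus\mathcal K_j(z)$.

We can now prove the main result.

**Theorem 5.3** *Let $F$ be monotone and continuously differentiable on $\{x>0\}$, let it satisfy (2.1), and let $x^0\in\Omega^\circ$. For $0<\epsilon\le(x^0)^Ts^0$, Algorithm 5.2 finds $x\in\Omega^\circ$ with $x^TF(x)<\epsilon$ in*
$$\tilde O\big(\kappa^2n^4\log L+n^3\log^2L\big)\tag{5.1}$$
*Newton steps and evaluations of $F$ and $F'$, where $L$ is given by (2.2). The number of linear systems solved is larger by a factor of at most $O(\log(n\kappa L))$. Step B2 does not evaluate $F$, and for fixed $n$ it takes time polynomial in $\log L$.*

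*Proof.* By Lemma 2.1, the point $a^*=\lfloor\log x^\mu-\log x^0\rfloor$ initially belongs to $\mathcal K$. In the notation of (3.4),
$$a_i^*-z_i\le\log\xi_i<a_i^*-z_i+1,\qquad i=0,\dots,n.$$
If the index $j$ is returned, then
$$a_j^*-z_j\le\max_i\log\xi_i-\log3<\max_i(a_i^*-z_i).$$
Hence $a^*$ is never removed. By Lemma 5.1, each returned index removes at least a fraction $1/(n+1)$ of $\mathcal K$. So at most $n(n+1)\log(2L+1)$ indices are returned. Every trial point satisfies the hypothesis of Theorem 4.1, and the counts follow. The output is correct by Theorem 3.3.

Now fix $n$, and represent $\mathcal K$ by the list of previous pairs $(z,j)$. To evaluate $f$ at a rational $z$, cut the cube by the hyperplanes $a_i-a_k=z_i-z_k$ belonging to this $z$ and to all the previous ones. This gives polynomially many relatively open cells. On each cell the conditions defining $\mathcal K$ are constant and $\max_i(a_i-z_i)$ is affine.

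In fixed dimension, the integer points of a rational polytope can be counted in polynomial time [2]. The sum of a coordinate over those points reduces to a count in one more dimension. Thus $|\mathcal K|$ and $f(z)$ are computable in polynomial time.

Since $f$ is convex and Lipschitz, the ellipsoid method [7] finds in polynomial time a rational $z$, with $z_0=0$, whose value exceeds the minimum over the cube by less than $1/((n+1)|\mathcal K|)$. The identity $\int_0^1\lfloor w+t\rfloor\,dt=w$ gives
$$f(z)=\int_0^1f(\lfloor z+te\rfloor)\,dt.$$
So one of the at most $n+1$ vectors $\lfloor z+te\rfloor$, $0\le t<1$, has value at most $f(z)$. The values of $f$ at integer points are multiples of $1/((n+1)|\mathcal K|)$, so this vector is an integer minimizer. □

For variable $n$ our implementation of B2 takes exponential time. Sharing the time equally with Algorithm 3.3 of [14] preserves the running time bound of that algorithm up to a constant factor. The polynomial-time search for contraction maps described in [6] uses a sign for every coordinate. Algorithm 3.2 supplies a single index, and we have not been able to adapt that search to it. We also do not know whether the square in (5.1) is necessary.

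## 6 Local quadratic convergence without an invertible Jacobian

In this section we assume in addition, as in [14], that $F$ is continuously differentiable on $\mathbb R^n$. Condition (2.1) weights the $i$th component of the remainder by $x_i$, so it gives no direct control of that component where $x_i=0$. The next lemma recovers this control in the directions that matter.

**Lemma 6.1** *Let $x^*=(y^*,0)$ with $y^*>0$, and let $v=(\bar v,0)$ satisfy $v^TF'(x^*)v=0$. Put $\omega=1/(4\sqrt n)$. If $\|(Y^*)^{-1}\bar v\|\le\omega/(8\kappa)$, then*
$$F(x^*+v)=F(x^*)+F'(x^*)v.$$

*Proof.* For $t\ge0$ define
$$x(t)=(y^*,te),\qquad q(t)=v^TF'(x(t))v,\qquad r(t)=F(x(t)+v)-F(x(t))-F'(x(t))v.$$
By (2.1),
$$\|X(t)r(t)\|\le\kappa q(t)\qquad(t>0).\tag{6.1}$$
Letting $t\to0$ shows that $r_i(0)=0$ whenever $x_i^*>0$. Also, (6.1) gives $|v^Tr(t)|\le q(t)/2$, so
$$0\le q(t)\le2v^T(F(x(t)+v)-F(x(t))).$$
The right side is continuously differentiable in $t$ and vanishes at $0$. Hence $\ell=\limsup_{t\downarrow0}q(t)/t$ is finite.

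Apply Lemma 2.2 to $F$ at $x(t)$, with $h=(0,\omega e)$ and the vector $X(t)^{-1}v$. Here $h^TMh=O(t^2)$. Taking the inner product with $X(t)^{-1}v$ gives
$$q((1+\omega)t)\le(1+\omega/2)q(t)+O(t^2).$$
Therefore $(1+\omega)\ell\le(1+\omega/2)\ell$, and $\ell=0$. If $x_i^*=0$, then (6.1) now gives $|r_i(t)|\le\kappa q(t)/t\to0$. □

For index sets $B$ and $P$, let $(y,0)$ be the vector equal to $y$ on $B$ and to zero elsewhere. Define $\Phi(y)=F_P(y,0)$. The Levenberg–Marquardt step $d(y)$ is the minimizer of
$$\|\Phi(y)+\Phi'(y)d\|^2+\|\Phi(y)\|^2\|d\|^2,\tag{6.2}$$
with $d(y)=0$ if $\Phi(y)=0$. It is obtained from one linear system.

The hybrid method runs Algorithm 3.3 of [14]. After each step of that algorithm it performs one step of the following process.

**Algorithm 6.2**

**Iteration.** Repeat the following round:

*C1* Let $\bar x$ be the latest potential reduction iterate.

*C2* For each $\delta$ among $+\infty$ and the components of $(\bar x,F(\bar x))$, set $B=\{i:\bar x_i\ge\delta\}$, $P=\{i:F_i(\bar x)<\delta\}$ and $y^0=\bar x_B$, and carry out the trial C3.

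*C3* For $j=0,1,\dots$, put $\hat x^j=(y^j,0)$ and $y^{j+1}=y^j+d(y^j)$. Abandon the trial as soon as one of the following fails:
$$y^j>0,\qquad\|\min\{\hat x^j,F(\hat x^j)\}\|\le2^{-2^j},\qquad\|d(y^j)\|\le2^{-2^j}.\tag{6.3}$$

We use two facts from [14]. The potential reduction iterates lie in $\Omega^\circ$ and their gaps tend to zero (Corollary 3.4). If a strictly complementary solution exists, then all their limit points are strictly complementary (Theorem 4.1). The iterates are bounded by the first inequality in (2.4).

**Theorem 6.3** *Let $F$ be continuously differentiable on $\mathbb R^n$ and monotone on $\{x>0\}$. Let it satisfy the scaled Lipschitz condition of [14], and let $x^0\in\Omega^\circ$. Suppose that $F'$ is locally Lipschitz, or that a strictly complementary solution exists. Then after finitely many steps the hybrid method starts a trial that is never abandoned. The iterates of this trial converge to a solution $\hat x$, and*
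$$\|\hat x^j-\hat x\|\le2^{1-2^j},\qquad j=0,1,\dots.$$
*The bound of [14, Corollary 3.4] remains valid, up to a factor of two in the number of steps.*

*Proof.* The last assertion holds by construction. For a trial that is never abandoned, the estimate follows by summing the bounds on $d(y^j)$ in (6.3), and the limit is a solution by continuity.

Suppose, then, that every trial is abandoned. There are infinitely many rounds, and along a subsequence their points $\bar x$ converge to a solution $x^*$. In every late round of this subsequence, one choice of $\delta$ gives
$$B=\{i:x_i^*>0\},\qquad P=\{i:F_i(x^*)=0\}\supset B.$$
If $B$ is empty, that trial has $\hat x^j=x^*=0$ and is not abandoned. So assume $B\neq\emptyset$. Write $x^*=(y^*,0)$ and $V=\ker\Phi'(y^*)$.

Because $B\subset P$, every $\bar v\in V$ satisfies $(\bar v,0)^TF'(x^*)(\bar v,0)=0$. By Lemma 6.1, $\Phi$ vanishes on $y^*+V$ near $y^*$. Let $w(y)$ be the projection of $y-y^*$ onto $V^\perp$. As $y\to y^*$,
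$$\Phi(y)=\Phi(y)-\Phi(y-w(y))=\Phi'(y^*)w(y)+o(\|w(y)\|).$$
Since $\Phi'(y^*)$ is injective on $V^\perp$, there are $c_1,c_2>0$ such that, near $y^*$,
$$c_1\|w(y)\|\le\|\Phi(y)\|\le c_2\|w(y)\|.\tag{6.4}$$

For $y$ and $y+d$ near $y^*$ we also have
$$\|\Phi(y+d)-\Phi(y)-\Phi'(y)d\|=O(\|d\|^2).\tag{6.5}$$
This is immediate if $F'$ is locally Lipschitz. In the strictly complementary case $P=B$, and (6.5) follows by applying (2.1) at $(y,te)$ and letting $t\to0$.

The rest of the argument is that of [19]. By (6.4) and (6.5), the value of (6.2) at $d=-w(y)$ is $O(\|w(y)\|^4)$. Its minimizer therefore satisfies
$$\|d(y)\|=O(\|w(y)\|),\qquad\|\Phi(y+d(y))\|=O(\|w(y)\|^2).$$
Using (6.4) again, we find a constant $K$ such that, near $y^*$,
$$\max\{\|d(y)\|,\|\Phi(y)\|\}\le K\|w(y)\|,\qquad\|w(y+d(y))\|\le K\|w(y)\|^2.$$

Let $y^0$ be close enough to $y^*$. By induction, all $y^j$ stay within $2K\|w(y^0)\|$ of $y^0$, and
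$$K\|w(y^j)\|\le(K\|w(y^0)\|)^{2^j}\le2^{-2^j}.$$
Near $y^*$ we have $y>0$, and $F_i(y,0)>0$ for $i\notin P$. Hence $\|\min\{\hat x^j,F(\hat x^j)\}\|\le\|\Phi(y^j)\|$. Thus (6.3) holds for every $j$ in a sufficiently late round of the subsequence, which is a contradiction. □
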